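# The Approximation Threshold of Network Response under Traffic-Proportional Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a constant factor, the best polynomial-time approximation ratio for the network response problem of Goldberg, Leyffer, and Safro when transmission is proportional to traffic, as it is in their experiments. An operator maximizes the weight of the edges between open nodes, subject to a limit on the infection probability of each open node. We assume a fixed margin: the limits are bounded away from zero and one, and no single neighbor brings a node just up to its limit. We give a deterministic $O(\log^2\Delta)$-approximation for weighted networks of maximum degree $\Delta$, whose output is safe under any dependence among the infection events. The guarantee applies to the multilinear formulation and, under a mild bound on the joint probabilities, to the quadratic formulation based on Hunter's bound. We then prove that, for some $c>0$, the ratios $c\log^2\Delta$ and $c\log^2 n$ are $\mathcal{NP}$-hard to achieve, even on unweighted bipartite networks with $n$ nodes and uniform data. Under related assumptions, the results extend to a deterministic threat model and to repeated response under persistent background attacks.

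**Keywords:** Nonlinear integer programming, approximation algorithms, hardness of approximation, network optimization, cybersecurity, epidemiology.

**AMS-MSC2020:** 90C10, 90C35, 68W25, 68Q17, 92D30.

## 1 Introduction and Background

An operator who learns that an infection is spreading can protect a network by closing nodes, but every closed node takes its traffic with it. Goldberg, Leyffer, and Safro [10] express this tradeoff as an integer program: retain as much traffic as possible while holding the infection probability of each open node within a limit. Their exact method reaches its two-hour limit on some random networks with 70 to 90 nodes. It is therefore natural to ask what an efficient method can guarantee on a large network.

With unrestricted transmission probabilities, very little can be guaranteed. The reduction in [10] preserves the optimal value of maximum independent set, which is $\mathcal{NP}$-hard to approximate within $n^{1-\epsilon}$ [16]. The probabilities in the experiments of [10], however, are structured. An infected node passes the infection along an edge with probability equal to that edge's share of its traffic. We show that under this rule and a fixed margin (Definition 1), the best polynomial-time ratio is $\Theta(\log^2\Delta)$, unless $\mathcal P=\mathcal{NP}$.

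The two logarithms have different causes. Nodes differ in how much infection they carry per unit of traffic, and they differ in how far their neighborhoods must be thinned to make them safe. The main difficulty in the lower bound is to make these two losses multiply in a network of polynomial size. We first review the response models and then the approximation methods on which we draw.

### 1.1 Optimization Models for Network Response

Altunay et al. [1] introduce a response problem in which threat levels solve a linear system on the open nodes. Goldberg et al. [10] replace threat levels by probabilities. They give a multilinear formulation for independent infection events and a quadratic restriction, based on Hunter's bound [12], that does not need independence. They prove both to be $\mathcal{NP}$-hard, develop cutting planes, and name larger instances and repeated response as directions for further work.

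Leyffer and Safro [13] give a multiscale heuristic for large networks and leave rigorous upper and lower bounds open. We know of no earlier nontrivial approximation guarantee for these formulations on general networks, and of no hardness result that respects traffic-proportional transmission. Guarantees are known for other epidemic objectives, such as reducing the spectral radius [15] or the expected outbreak size [4]. Those problems do not impose a separate limit at each node.

### 1.2 Approximation of Packing and Coverage Problems

Sampling followed by the removal of violations is a standard method for packing integer programs [5]. Chekuri et al. [6] analyze it for matrices with bounded column sums. They also show that hardness returns when a single coefficient can fill a constraint, and our margin plays the role of their width. In network response the objective is bilinear and a closed node loses its constraint, so the feasible set is different and their guarantees do not apply.

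The closest lower bounds concern unique coverage, where an element earns a reward only if it is covered exactly once. Demaine et al. [7] give a logarithmic approximation by grouping elements according to frequency. Guruswami and Lee [11] prove $\Omega(\log k)$ $\mathcal{NP}$-hardness for constant frequency $k$. They also prove $\log^{1-\epsilon}n$ hardness unless $\mathcal{NP}$ has quasipolynomial algorithms.

From [7, 11] we take the use of constraints with geometrically growing sizes. The use of random partitions of labels, derandomized by bounded independence, follows [9, 11]. Attali et al. [3] give an explicit hierarchical example with one logarithmic loss. Our construction couples logarithmically many such hierarchies.

## 2 Preliminary Analysis and Main Results

We first state the formulations and the main theorem. We then reduce the theorem to two propositions about linear constraints, which are proved in Sections 3 and 4.

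### 2.1 Traffic-Proportional Network Response

Let $G=(V,E)$ be a simple graph with $n$ nodes, none isolated, and with degrees at most $\Delta$, where $\Delta\ge2$. Let $N(i)$ be the set of neighbors of $i$. Edge $\{i,j\}$ carries traffic $W_{ij}=W_{ji}>0$, and node $j$ is currently infected with probability $\pi_j\in[0,1]$. All data are rational. Throughout the paper,

$$d_j=\sum_{i\in N(j)}W_{ij},\qquad p_{ij}=\frac{W_{ij}}{d_j},\qquad q_{ij}=p_{ij}\pi_j. \tag{1}$$

Thus $q_{ij}$ is the probability that $j$ infects $i$ when both are open.

A *response* is a set $S\subseteq V$ of open nodes. Its utility $u(S)$ is the total weight of the edges that it spans. The *load* and the *exposure* of node $i$ are, respectively,

$$\lambda_i(S)=\sum_{j\in S\cap N(i)}q_{ij}\qquad\text{and}\qquad \eta_i(S)=\sum_{j\in S\cap N(i)}p_{ij}.$$

Each of the three probabilistic formulations in [10] maximizes $u(S)$ subject to one of the following constraints, imposed at every $i\in S$:

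$$\lambda_i(S)\le T_i, \tag{U}$$

$$1-\prod_{j\in S\cap N(i)}(1-q_{ij})\le T_i, \tag{P}$$

$$\lambda_i(S)-\sum_{\{j,k\}\in\mathcal T_i:\ j,k\in S}r_{ijk}\le T_i. \tag{H}$$

The union bound (U) is safe under any dependence. The product form (P) is exact under independence. In Hunter's form (H), $\mathcal T_i$ is a given tree on $N(i)$, and $r_{ijk}$ is the probability that both $j$ and $k$ infect $i$. We also allow *exempt* nodes, which have $T_i=\infty$.

**Definition 1.** *Let $0<\tau\le1/3$. An instance has* margin $\tau$ *if the following conditions hold at every nonexempt node $i$:*

*(i) $2\tau\le T_i\le1-\tau$;*

*(ii) no $q_{ij}$ lies in $(T_i-\tau,\,T_i]$;*

*(iii) in the case of* (H), *$0\le r_{ijk}\le\max\{q_{ij}q_{ik},\ (1-\tau)\min\{q_{ij},q_{ik}\}\}$.*

Condition (ii) permits neighbors that exceed the limit on their own. Condition (iii) holds under independence. It also holds for arbitrarily dependent infection states if transmissions are independent and all $p_{ij}\le1-\tau$, because then $r_{ijk}\le\min\{p_{ik}q_{ij},\,p_{ij}q_{ik}\}$.

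**Theorem 1.** *Assume* (1), *and consider any one of the formulations* (U), (P), *and* (H).

*(a) A deterministic polynomial-time algorithm, given $\tau$ and an instance with margin $\tau$, finds a feasible response whose utility is within a factor $O(\tau^{-3}\log^2\Delta)$ of the optimum. This response satisfies* (U).

*(b) Fix rational $\pi\in(0,1]$ and $T\in(0,1)$. There is a $c>0$ such that the optimal value is $\mathcal{NP}$-hard to approximate within $c\log^2\Delta$ for every sufficiently large fixed $\Delta$, and within $c\log^2n$ when degrees are unrestricted. This holds for bipartite instances with $W_{ij}=1$, $\pi_j=\pi$, $T_i=T$, $r_{ijk}=q_{ij}q_{ik}$, and margin $\min\{T/2,1-T\}$.*

The next proposition shows that condition (ii) cannot be dropped. It also shows that, under dependence, Hunter's bound cannot be replaced by the exact infection probability. Its proof is in Appendix B.

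**Proposition 2.** *Assume* (1), *and let $\epsilon>0$.*

*(a) Without condition (ii), formulation* (P) *is $\mathcal{NP}$-hard to approximate within $n^{1-\epsilon}$, even if all $\pi_j$ and $T_i$ equal $1/2$.*

*(b) Suppose that transmissions are independent, infection states may be dependent, and the limits apply to the exact infection probabilities. Then the problem is $\mathcal{NP}$-hard to approximate within $n^{1/3-\epsilon}$, even with margin $1/4$ and all $p_{ij}\le1/2$.*

### 2.2 Bounding the Load

**Definition 2.** *Node $j$* endangers *its neighbor $i$ if $q_{ij}>T_i-\tau$. An edge is* regular *if neither endpoint endangers the other. A response is* $\Gamma$-bounded *if it spans only regular edges and each of its nonexempt nodes has load at most $\Gamma$.*

**Lemma 3.** *Consider an instance of* (U), (P), *or* (H) *with margin $\tau$. Every response satisfying* (U) *is feasible, and every feasible response is $(1/\tau)$-bounded.*

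*Proof.* The first claim follows from the union bound and $r_{ijk}\ge0$.

Let $S$ be feasible, let $i\in S$ be nonexempt, and let $j\in S\cap N(i)$. The left-hand side of the constraint at $i$ is at least $q_{ij}$. This is clear for (U) and (P). For (H), root $\mathcal T_i$ at $j$ and charge each subtracted term to the child $k$ of its tree edge. Each open neighbor $k\ne j$ is charged at most once, and by (iii) the charge is at most $q_{ik}$. Hence $q_{ij}\le T_i$ in every case, and (ii) shows that $j$ does not endanger $i$.

The load bound is immediate for (U). For (P), we have $e^{-\lambda_i(S)}\ge1-T_i\ge\tau$, so $\lambda_i(S)\le\ln(1/\tau)\le1/\tau$. For (H), all open neighbors $k$ satisfy $q_{ik}\le1-\tau$. By (iii), each charge above is therefore at most $(1-\tau)q_{ik}$, which gives $\tau\lambda_i(S)\le T_i\le1$. $\square$

**Proposition 4.** *Let $0<\tau\le1/3$, and suppose that all $T_i\ge2\tau$. One can find in deterministic polynomial time a response $S$ satisfying* (U) *such that*

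$$u(S^*)\le O(\Gamma\tau^{-2}\log^2\Delta)\,u(S)$$

*for every $\Gamma\ge1$ and every $\Gamma$-bounded response $S^*$.*

**Proposition 5.** *Fix an integer $b\ge1$ and a number $\Gamma\ge1$, and let $L$ be a sufficiently large fixed integer. Given $Z>0$ and an unweighted bipartite graph with all degrees in $[2^{10L},2^{27L}]$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

- *Yes: some $S$ with $\eta_i(S)\le1/b$ for all $i\in S$ has $u(S)\ge ZL/2$.*
- *No: every $S$ with $\eta_i(S)\le\Gamma/b$ for all $i\in S$ has $u(S)\le10\Gamma Z/L$.*

*The same holds when $L$ is a sufficiently large input parameter and $n\le2^{29L}$.*

*Proof of Theorem 1.* Part (a) follows from Lemma 3 and Proposition 4 with $\Gamma=1/\tau$.

For (b), put $\tau=\min\{T/2,1-T\}$, and apply Proposition 5 with $b=\lceil1/T\rceil$ and $\Gamma=b/(\pi\tau)$. Since $q_{ij}\le2^{-10L}$, the instances have margin $\tau$ when $L$ is large. Also, $\lambda_i=\pi\eta_i$. The response in the Yes case thus satisfies (U), while Lemma 3 shows that the No bound covers every feasible response. The gap is $L^2/(20\Gamma)$. For fixed $\Delta$, take $L=\lfloor(\log_2\Delta)/27\rfloor$. For unrestricted degrees, use $L\ge(\log_2n)/29$. $\square$

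The same proof gives two further conclusions. If (ii) is dropped, the algorithm still competes with every response that is feasible for the limits $T_i-\tau$. Moreover, since $\Gamma$ is arbitrary, the hardness persists, with a smaller $c$, if an algorithm may relax the limit $T$ to any fixed $T'<1$.

### 2.3 Repeated Response

Suppose that the operator chooses a response in every period, using any available information. Conditional on that information, let the infected set be $Y\cup Y'$. Here $Y'$ consists of new, undetected intrusions and contains each node independently with probability at least $\tau$. The set $Y$ is arbitrary, so it may carry any dependence created by earlier spreading. Transmissions between open nodes are independent of each other and of the infected set, with probabilities $p_{ij}$.

Call a policy *safe* if, in every period, each open node $i$ receives a transmission with conditional probability at most $T_i$.

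**Corollary 6.** *In this model, suppose that $2\tau\le T_i\le1-\tau$ and $p_{ij}\le T_i-\tau$ for all $i$ and $j\in N(i)$. A single response, computable in polynomial time, is safe in every period. Its utility in each period is within a factor $O(\tau^{-4}\log^2\Delta)$ of that of any safe policy.*

*Proof.* The probability that an open node $i$ receives a transmission lies between $1-e^{-\tau\eta_i(S)}$ and $\eta_i(S)$. Every safe response therefore has $\eta_i(S)\le\tau^{-1}\ln(1/\tau)\le\tau^{-2}$ at its nodes. Apply Proposition 4 with all $\pi_j=1$ and $\Gamma=\tau^{-2}$, noting that all edges are regular. $\square$

The order $\log^2\Delta$ is again optimal unless $\mathcal P=\mathcal{NP}$, because the case $Y=\emptyset$ includes the instances of (P) in Theorem 1(b) with $\pi=\tau$.

## 3 Algorithmic Techniques

We now prove Proposition 4. Rule (1) bounds the total load that a node sends, but not the load that it receives.

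**Example 1.** *Let $G$ be an unweighted star with $\Delta$ leaves, and let all $\pi_j=1/4$ and $T_i=1/2$. The center receives load $\Delta/4$ if all nodes are open. Under* (U) *it can stay open with at most two leaves. Hence the leaves must be sampled at a rate of order $1/\Delta$, while the center should be sampled at a constant rate.*

We split the edges into stars and group the stars into $O(\log^2\Delta)$ classes, each of which admits common sampling rates.

### 3.1 An Upper Bound from Stars

Round $\Delta$ up so that $\Delta=2^s$. Let $E_0$ be the set of regular edges, let $W(E_0)$ be their total weight, and let $w_j$ be the weight of the regular edges at $j$. Nodes with $w_j=0$ contribute nothing to a $\Gamma$-bounded response, so we close them, leaving the values in (1) unchanged.

We first construct a fallback response. Repeatedly select a heaviest remaining regular edge, and discard every edge that meets one of its endpoints or their neighbors. Each step discards at most $2\Delta^2$ edges. The selected edges form an induced matching of $G$, so their node set $M$ satisfies (U) and

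$$u(M)\ge W(E_0)/(2\Delta^2). \tag{2}$$

Let $\gamma_j$ be the smallest integer power of two that is at least $\max\{\pi_j/d_j,\ 1/(\Delta w_j)\}$. Put $a_{ij}=\gamma_jW_{ij}$ on regular edges and $a_{ij}=0$ otherwise. Then

$$\frac1\Delta\le\gamma_jw_j=\sum_i a_{ij}\le2,\qquad q_{ij}\le a_{ij}\le2q_{ij}+\frac2\Delta\quad\text{for }\{i,j\}\in E_0. \tag{3}$$

Define the *levels* $V_k=\{j\mid\gamma_j=2^{-k}\}$, and write $V_{\ge k}=\bigcup_{k'\ge k}V_{k'}$. For $i\in V_{\ge k}$, let

$$\Lambda_{ik}=\sum_{j\in V_k}a_{ij}\le2\Delta.$$

A *star* is a pair $(i,k)$ with $i\in V_{\ge k}$ and $\Lambda_{ik}>\Delta^{-4}$. Its center is $i$, and its leaves are the nodes of $V_k$ joined to $i$ by regular edges. Its *scale* is

$$l=\lceil\log_2\Lambda_{ik}\rceil\in\{-4s+1,\dots,s+1\}.$$

Its *rate* is $\nu=1$ if $i$ is exempt and $\nu=\min\{1,2^{-l}\}$ otherwise. Its *value* is $2^{k+l}\nu$. Let $\Psi$ be the total value of all stars.

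**Lemma 7.** *If $\Gamma\ge1$ and $S^*$ is $\Gamma$-bounded, then $u(S^*)\le4u(M)+4\Gamma\Psi$.*

*Proof.* Write each edge spanned by $S^*$ as $\{i,j\}$ with $j\in V_k$ and $i\in V_{\ge k}$, and assign it to $(i,k)$. Its weight is $2^ka_{ij}$.

If $(i,k)$ is not a star, then $W_{ij}=a_{ij}/\gamma_j\le\Delta^{-3}w_j$ by (3). By (2), all such edges together weigh at most

$$\Delta^{-2}\sum_jw_j=2W(E_0)/\Delta^2\le4u(M).$$

The weight assigned to a star $(i,k)$ is at most $2^k\Lambda_{ik}\le2^{k+l}$. If $i$ is nonexempt, then (3) also bounds this weight by $2^k(2\Gamma+2)\le4\Gamma2^k$. In either case, it is at most $4\Gamma$ times the value of the star. $\square$

### 3.2 Separation of Levels

Classify the stars by their scale, by the residue of $k$ modulo $3s+3$, and by whether the center is exempt. There are at most $2(3s+3)(5s+1)\le72s^2$ classes. Choose a class of largest total value $\Psi^*$, so that

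$$\Psi^*\ge\Psi/(72s^2). \tag{4}$$

All stars in this class have the same $l$ and $\nu$.

**Lemma 8.** *One can select stars from this class in polynomial time with the following properties. Let $I_k$ and $J_k$ be the sets of centers and leaves of the selected stars with second coordinate $k$.*

*(a) For different $k$, the sets $I_k\cup J_k$ are disjoint and have no edges between them.*

*(b) $\sum_{j\in I_k}a_{ij}\le4$ for every $i\in I_k$.*

*(c) $\sum_k|I_k|\,2^{k+l}\nu\ge\Psi^*/4$.*

*Proof.* Process the stars in decreasing order of $k$. Discard $(i,k)$ if $i$ is within distance three of the center of a retained star with a larger second coordinate. This ensures (a).

A ball of radius three contains at most $2\Delta^3$ nodes, and $2^{3s+3}=8\Delta^3$. The stars discarded because of one retained star therefore have total value at most

$$2\Delta^3\sum_{t\ge1}(8\Delta^3)^{-t}\le\frac12$$

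times its own. Thus at least half of $\Psi^*$ is retained.

Let $I_k'$ be the set of retained centers for $k$. By (3), $\sum_{i,j\in I_k'}a_{ij}\le2|I_k'|$. Hence at least half of the nodes $i\in I_k'$ satisfy $\sum_{j\in I_k'}a_{ij}\le4$. Selecting their stars gives (b) and (c). $\square$

### 3.3 Rounding

Let $\sigma=\tau/24$. Set $z_v=\sigma$ for $v\in I_k$, set $z_v=\sigma\nu$ for $v\in J_k\setminus I_k$, and set $z_v=0$ elsewhere. Define

$$\beta_{vj}=\begin{cases}1&\text{if $v$ endangers $j$,}\\ a_{vj}/\tau&\text{if $\{v,j\}\in E_0$ and $v$ is nonexempt,}\\ 0&\text{otherwise,}\end{cases}$$

and consider the polynomial

$$\Phi(y)=\sum_{\{i,j\}\in E_0}W_{ij}\,y_iy_j\Big(1-\sum_{v\ne j}\beta_{iv}y_v-\sum_{v\ne i}\beta_{jv}y_v\Big). \tag{5}$$

It is multilinear because $\beta_{vv}=0$.

**Lemma 9.** $\Phi(z)\ge\sigma^2\Psi^*/32$.

*Proof.* Let $v\in I_k\cup J_k$. By Lemma 8(a), every neighbor $j$ of $v$ with $z_j>0$ lies in $I_k\cup J_k\subseteq V_{\ge k}$.

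If $v\in I_k$ is nonexempt, then $\nu\Lambda_{vk}\le1$, and Lemma 8(b) gives

$$\sum_ja_{vj}z_j\le4\sigma+\sigma\nu\Lambda_{vk}\le5\sigma.$$

If $v\in J_k$, then $\gamma_j\le\gamma_v$ for all these neighbors, so $\sum_ja_{vj}z_j\le\sigma\gamma_vw_v\le2\sigma$.

Furthermore, $v$ endangers at most $1/\tau$ nodes, because each such node $j$ has $q_{jv}>\tau$ and $\sum_jq_{jv}\le1$. Consequently,

$$\sum_j\beta_{vj}z_j\le\frac{6\sigma}{\tau}=\frac14\qquad\text{whenever }z_v>0.$$

Every edge belongs to at most two stars, and $\Lambda_{ik}>2^{l-1}$ for $i\in I_k$. It follows that

$$\Phi(z)\ge\frac12\sum_{\{i,j\}\in E_0}W_{ij}z_iz_j\ge\frac14\sum_k\sum_{i\in I_k}\sigma^2\nu\,2^k\Lambda_{ik}\ge\frac{\sigma^2}{8}\sum_k|I_k|\,2^{k+l}\nu.$$

Lemma 8(c) completes the proof. $\square$

**Algorithm 1** Computing a response that satisfies (U).

1. Compute $M$, form the stars, and choose a class of largest total value.
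2. Select stars as in Lemma 8, and set $y\leftarrow z$.
3. For each node $v$ in turn, replace $y_v$ by whichever of $0$ and $1$ gives the larger value of $\Phi(y)$.
4. Let $S'$ consist of the nodes $v$ with $y_v=1$ that endanger no node $j$ with $y_j=1$ and that satisfy $\sum_{j:\{v,j\}\in E_0}q_{vj}y_j\le T_v$.
5. Output whichever of $S'$ and $M$ has the larger utility.

*Proof of Proposition 4.* There are at most $n$ nonempty levels, and all numbers have polynomial length, so Algorithm 1 runs in polynomial time. The set $S'$ spans only regular edges, and step 4 then ensures (U). By multilinearity, step 3 never decreases $\Phi$.

Suppose that the term of $\{i,j\}$ in (5) is positive at the final binary vector $y$. Then $y_i=y_j=1$ and $\sum_{v\ne j}\beta_{iv}y_v<1$. Hence $i$ endangers no node $v$ with $y_v=1$. If $i$ is nonexempt, its sum in step 4 is less than $q_{ij}+\tau\le T_i$. Thus $i\in S'$, and likewise $j\in S'$.

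Each term in (5) is at most $W_{ij}$, so $u(S')\ge\Phi(y)\ge\Phi(z)$. Lemma 9 and (4) give $\Psi=O(\tau^{-2}s^2)\,u(S')$, and the claim follows from Lemma 7. $\square$

## 4 Inapproximability Results

In this section we prove Proposition 5. We start from a simple set-selection problem and encode it in an unweighted network.

### 4.1 Test Systems

A *test system* consists of a finite set of *items* and a list of $K\ge1$ *tests*. A test is a pair $(A,Q)$ of sets of items with $A\ne\emptyset$. A set $X$ of items *passes* the test if it meets $A$ and avoids $Q$.

The system has *width at most $2^L$* if $|A\cup Q|\le2^L$ for every test, and every item lies in $A\cup Q$ for at least one and at most $2^L$ tests. In particular, there are then at most $K2^L$ items.

**Lemma 10.** *For every sufficiently large fixed $L$, it is $\mathcal{NP}$-hard to distinguish the following cases for test systems of width at most $2^L$.*

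- *Yes: some $X$ has $|X\cap A|=1$ for every test and passes at least half of the tests.*
- *No: every $X$ passes at most an $L^{-2}$ fraction of the tests.*

*The same holds under a reduction in which $L$ grows with the input size, $2^L$ is polynomial in that size, and $K\le2^L$.*

The lemma is derived from known results on projection games in Appendix C.

### 4.2 Construction of the Network

Put

$$D=2^{10L},\qquad C=2^{14L},\qquad Z=KLCD\,4^L.$$

The integers $0,\dots,C-1$ are called *cells*. A *block of height $h$* is a set of $2^h$ consecutive cells that starts at a multiple of $2^h$. Let $B_h(c)$ be the block of height $h$ containing the cell $c$. For $j\ge0$ and $t\in\{0,\dots,L-1\}$, define

$$o_0=3L,\qquad o_{j+1}=o_j+\lfloor L/2^j\rfloor,\qquad h_j(t)=o_j+\lfloor t/2^j\rfloor.$$

Then

$$3L\le o_j\le h_j(t)\le o_{j+1}\le5L, \tag{6}$$

and $h_j$ takes each of its values at most $2^j$ times.

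The network has three kinds of nodes.

**Clients.** For every item $x$, level $m\in\{1,\dots,L\}$, and cell $c$, there is a *group* $(x,m,c)$ of $D4^m$ clients.

**Servers.** A *type* $(\xi,k,t,c)$ consists of a test $\xi=(A,Q)$, a level $k\in\{1,\dots,L\}$, an index $t\in\{0,\dots,L-1\}$, and a cell $c$. There are $4^{L-k}$ servers of this type. Each is joined

- by *A-edges* to all clients in the groups $(x,k,c)$ with $x\in A\setminus Q$;
- by *Q-edges* to all clients in the groups $(x,m,c')$ with $x\in Q$, $m\le k$, and $c'\in B_{h_{k-m}(t)}(c)$.

In particular, the server is adjacent to every group $(x,k,c)$ with $x\in A$, so its degree is at least $D$. For large $L$, the number of servers adjacent to a client is at most

$$2^L\cdot L^2\cdot2^{5L}\cdot4^L\le2^{9L}. \tag{7}$$

**Padding nodes.** Each item has its own ordered pool of $bD4^L$ nodes. Each client of that item at level $m$ is joined to an initial segment of the pool, chosen to make the client's degree exactly $bD4^m$. Unused pool nodes are removed. Clients in one group have identical neighborhoods, so every remaining padding node has degree at least $D$.

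The graph is bipartite, with the clients on one side. Server degrees are at most $L2^{18L}$, and padding degrees are at most $L2^{26L}$. For large $L$, all degrees therefore lie in $[2^{10L},2^{27L}]$, and $n\le K2^{28L}$. The construction takes time polynomial in $K$ and $2^L$.

A fully open group contributes exactly $1/b$ to the exposure of an adjacent server. The Q-edges are meant to overload a server whose test fails, but they carry utility themselves. To limit that utility, we vary the block height with $t$. Giving every level difference $j=k-m$ its own $L$ heights would require $2^{\Theta(L^2)}$ cells. We give it only about $L/2^j$ heights. This suffices because its edges are worth $4^{-j}$ times as much as A-edges per unit of exposure.

### 4.3 Analysis of the Reduction

The following estimate does not depend on the number of levels or on the number of heights. This is why both logarithmic losses occur together.

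**Lemma 11.** *Let $y_1,\dots,y_L$ be nonnegative weights on the cells, extended additively to blocks, and fix a height $h^*$. For a block $B$ of height at most $h^*$, let $\widehat B$ be the block of height $h^*$ containing it. Call $(m,B)$* admissible *if*

$$y_m(B)\le\Gamma\qquad\text{and}\qquad\sum_{m'<m}y_{m'}(\widehat B)\le\Gamma.$$

*Then the sum of $|B|\,y_m(B)$ over all admissible pairs is at most $4\Gamma C$.*

*Proof.* Fix a block $R$ of height $h^*$. For any nonnegative weight $y$,

$$\sum_{B\subseteq R:\ y(B)\le\Gamma}|B|\,y(B)\le2\Gamma|R|. \tag{8}$$

Indeed, the maximal blocks in this sum are disjoint. Inside a maximal block $B'$, the blocks of size $2^{-i}|B'|$ contribute $2^{-i}|B'|\,y(B')\le2^{-i}|B'|\,\Gamma$ in total. Summing over $i\ge0$ and over $B'$ proves (8).

Let $m^*$ be the largest level with $\sum_{m<m^*}y_m(R)\le\Gamma$. No pair $(m,B)$ with $m>m^*$ and $B\subseteq R$ is admissible. Level $m^*$ contributes at most $2\Gamma|R|$ by (8).

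For the lower levels, apply (8) to $y=\sum_{m<m^*}y_m$. Every block in $R$ has $y(B)\le\Gamma$, so these levels together contribute at most $2\Gamma|R|$. Summing over $R$ proves the lemma. $\square$

*Proof of Proposition 5.* Apply the construction to the systems of Lemma 10. If $K\le2^L$, then $n\le2^{29L}$, as required.

**The Yes case.** Open all clients whose item belongs to $X$ and all servers whose test is passed by $X$. Each open server is adjacent to exactly one open group, so its exposure is $1/b$. By (7), each client has exposure at most $2^{9L}/D=2^{-L}\le1/b$. At least half of the $KL^2C$ types are open, and each contributes $4^{L-k}\cdot D4^k=D4^L$ edges. The utility is therefore at least $ZL/2$.

**The No case.** Let $S$ satisfy $\eta_i(S)\le\Gamma/b$ for all $i\in S$, and let $y(x,m,c)$ be the fraction of group $(x,m,c)$ that is open. Call a type *active* if at least one of its servers is open. Then

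$$\text{the fractions $y$ of the groups adjacent to an active type sum to at most }\Gamma. \tag{9}$$

We bound the three kinds of edges spanned by $S$ separately.

*Padding edges.* Clients have degree at most $bD4^L$, so an open padding node has at most $\Gamma D4^L$ open neighbors. There are at most $bK2^{13L}$ padding nodes. Their contribution is at most

$$b\Gamma2^{-L}Z/L. \tag{10}$$

*A-edges.* An active type $(\xi,k,t,c)$ contributes at most $D4^L\sum_{x\in A}y(x,k,c)$, and this sum is at most $\Gamma$ by (9). Put

$$X_{kc}=\{x\mid y(x,k,c)\ge4^{-L}\}.$$

Every active type falls into at least one of the following cases.

- The set $X_{kc}$ misses $A$. Then the sum is at most $|A|4^{-L}\le2^{-L}$.
- The set $X_{kc}$ passes $\xi$. Since $X_{kc}$ does not depend on $\xi$, this occurs for at most an $L^{-2}$ fraction of all types.
- The set $X_{kc}$ meets $Q$. Fix $\xi$, $k$, and $t$, and consider a block of height $3L$ that contains the cell of an active type. By (6) and (9), at most $\Gamma4^L$ of its $8^L$ cells $c'$ have $X_{kc'}\cap Q\ne\emptyset$. Hence the active types in this case form at most a $\Gamma2^{-L}$ fraction of all types.

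Since $KL^2C\cdot D4^L=ZL$, the A-edges contribute at most

$$ZL\big(2^{-L}+\Gamma L^{-2}+\Gamma^22^{-L}\big). \tag{11}$$

*Q-edges.* Fix a test $\xi=(A,Q)$, and put $y_m(c)=\sum_{x\in Q}y(x,m,c)$. Fix also a level difference $j\ge0$. Consider an active type $(\xi,m+j,t,c)$, and let $B=B_{h_j(t)}(c)$. The number of its open Q-edges to level $m$ is at most

$$4^{L-m-j}\cdot D4^m\,y_m(B)=4^{-j}D4^L\,y_m(B).$$

We claim that $(m,B)$ is admissible for $h^*=o_{j+1}$. The height of $B$ is at most $h^*$ by (6), and $y_m(B)\le\Gamma$ by (9). Each level $m'<m$ is seen by this type through a block of height

$$h_{m+j-m'}(t)\ge o_{j+1}=h^*.$$

That block contains $c$, and hence it contains $\widehat B$. So (9) also gives $\sum_{m'<m}y_{m'}(\widehat B)\le\Gamma$, which proves the claim.

A given pair $(m,B)$ arises from at most $2^j$ indices $t$ and $|B|$ cells $c$. By Lemma 11, the contribution for this $\xi$ and $j$ is at most $2^{-j}D4^L\cdot4\Gamma C$. Summing over $j$ and over the $K$ tests, the Q-edges contribute at most

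$$8\Gamma KCD4^L=8\Gamma Z/L. \tag{12}$$

The sum of (10), (11), and (12) is $(9\Gamma+o(1))Z/L$ as $L\to\infty$. It is at most $10\Gamma Z/L$ for large $L$. $\square$

## 5 Conclusion

Under traffic-proportional transmission and a fixed margin, network response has approximation threshold $\Theta(\log^2\Delta)$, unless $\mathcal P=\mathcal{NP}$. The union-bound, product, and Hunter formulations all have this threshold, and one algorithm attains it for all three.

The lower bound concerns the optimal value, so it also limits relaxations. Unless $\mathcal P=\mathcal{NP}$, no relaxation that can be solved in polynomial time, with or without cutting planes, has a worst-case gap of $o(\log^2\Delta)$. The combinatorial bound of Lemma 7 has a gap of the optimal order.

These are worst-case statements. We have not optimized the constants or tested the algorithm experimentally. The best dependence on $\tau$ remains open, as does repeated response without persistent background attacks.

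## A The Deterministic Threat Model

We consider the model of [1] in the form given in [10, Appendix A]. There is a set $V_c$ of compromised nodes, with $t_j=1$ for $j\in V_c$. Every other node has a baseline threat $T_i^0$ and a limit $T_i\le1$. A response $S$ is feasible if there are threat levels satisfying

$$t_i=T_i^0+\sum_{j\in S\cap N(i)}p_{ij}t_j,\qquad0\le t_i\le T_i\qquad\text{for }i\in S\setminus V_c. \tag{13}$$

**Proposition 12.** *Assume* (1), *and let $0<\tau\le1/3$. Suppose that every $i\notin V_c$ has $T_i^0\ge\tau$ and $T_i-T_i^0\ge\max\{2\tau,\ \tau+\max_jp_{ij}\}$. Then maximizing $u(S)$ subject to* (13) *admits a polynomial-time $O(\tau^{-3}\log^2\Delta)$-approximation. For any fixed uniform values $0<T^0<T\le1$, there is a $c>0$ for which the hardness factors of Theorem 1(b) hold on unweighted bipartite graphs with $V_c=\emptyset$.*

*Proof.* Suppose that $\eta_i(S)\le T_i-T_i^0$ for all $i\in S\setminus V_c$. The affine map in (13) then sends the box $\prod_i[0,T_i]$ into itself. It has a fixed point, so $S$ is feasible. Conversely, in a feasible response every open node has threat at least $\tau$, so $\eta_i(S)\le1/\tau$ for $i\in S\setminus V_c$.

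For the algorithm, apply Proposition 4 with all $\pi_j=1$, limits $T_i-T_i^0$, exempt set $V_c$, and $\Gamma=1/\tau$. All edges are regular by hypothesis. For the hardness, apply Proposition 5 with $b=\lceil1/(T-T^0)\rceil$ and $\Gamma=b/T^0$. $\square$

## B Proof of Proposition 2

Let $\bar G$ be a graph with $\ell\ge2$ nodes and independence number $\alpha$. For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate $\alpha$ within $\ell^{1-\epsilon}$ [16].

(a) As in [10], attach a pendant node $v'$ to every node $v$ of $\bar G$. Give the pendant edges weight $1$ and the edges of $\bar G$ weight $\ell^{-2}$. An independent set together with its pendant nodes is feasible. On the other hand, $q_{vv'}=1/2=T_v$, so if $v$ and $v'$ are open, no other neighbor of $v$ can be open. The optimal value thus lies in $[\alpha,\alpha+1/2]$, and $n=2\ell$.

(b) Take the nodes of $\bar G$ and one extra node $o$ as *hubs*. For each node $v$ of $\bar G$, create a group of $\ell^2$ leaves. Join each of these leaves to $v$ and to $o$ with weight $\ell$, and to each $\bar G$-neighbor of $v$ with weight $1$. There are no other edges. Every leaf $j$ has $2\ell\le d_j\le3\ell$.

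Hubs are not infected initially. Each group is infected as a whole with probability $1/2$, independently of the other groups. Set all limits to $3/5$. Then all $p_{ij}\le1/2$ and $q_{ij}\le1/4$, and the margin is $1/4$. Opening an independent set of $\bar G$ together with its groups is feasible, so the optimal value is at least $\alpha\ell^3$.

In a feasible response, call a group *large* if at least $9\ell$ of its leaves are open. A large group infects an adjacent open hub with probability at least $(1-e^{-3})/2>0.47$. Two large groups do so with probability greater than $1-0.53^2>3/5$. Each open hub is therefore adjacent to at most one large group. In particular, the open nodes of $\bar G$ whose own groups are large form an independent set.

The edges between these nodes and their own groups weigh at most $\alpha\ell^3$. The other open edges at large groups weigh at most $2\ell^3$, and the open edges at the remaining groups weigh at most $\ell\cdot9\ell\cdot3\ell$. The optimal value thus lies in $[\alpha\ell^3,(\alpha+29)\ell^3]$. Since $n=\ell^3+\ell+1$, the claim follows. $\square$

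## C Proof of Lemma 10

A *projection game* consists of a bipartite multigraph without isolated vertices, an alphabet $\Sigma$, and a partial map $\phi_e:\Sigma\to\Sigma$ for each edge $e=(v,w)$, where $v$ is the left endpoint. A labeling satisfies $e$ if $\phi_e$ maps the label of $v$ to the label of $w$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We use two known results.

1. There is a constant $\kappa$ such that, for every fixed $\delta\in(0,1/2)$, it is $\mathcal{NP}$-hard to distinguish value $1$ from value at most $\delta$ in games whose degrees and alphabet size are at most $\delta^{-\kappa}$. This is the PCP theorem [2], in the bounded-degree form of [9], combined with parallel repetition [14].
2. For every constant $\kappa>0$, it is $\mathcal{NP}$-hard to distinguish value $1$ from value at most $(\log n_0)^{-\kappa}$ in games of size $n_0$ with alphabet size at most $n_0$ [8, Corollary 1.4]. Edge weights, if present, can be rounded to parallel edges with a polynomial increase in size and at most a doubling of the value.

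Identify $\Sigma$ with a subset of $\mathbb F_2^g$, where $2^g\le2|\Sigma|$. There are at most $4|\Sigma|$ affine functions $f:\mathbb F_2^g\to\mathbb F_2$. The values of a uniformly random one are uniform and pairwise independent.

The items are the pairs $(v,\alpha)$ of a left vertex and a label. For each edge $e=(v,w)$ and each affine $f$, create the test

$$A=\{v\}\times\Sigma,$$

$$Q=\{(v',\alpha)\mid f(\phi_{e'}(\alpha))=0\text{ for some edge }e'=(v',w)\}\ \cup\ \{(v,\alpha)\mid\phi_e(\alpha)\text{ is undefined}\}.$$

If a labeling satisfies every edge, let $X$ consist of the left vertices paired with their labels. Then $|X\cap A|=1$ for every test. Moreover, $X$ avoids $Q$ exactly when $f$ equals $1$ at the label of $w$. Hence $X$ passes half of the tests.

Conversely, let $X$ be any set of items, and put $X_v=\{\alpha\mid(v,\alpha)\in X\}$. Let $\Sigma_w$ be the set of all defined values $\phi_{e'}(\alpha)$ with $e'=(v',w)$ and $\alpha\in X_{v'}$. Call an edge $e=(v,w)$ *live* if $X_v\ne\emptyset$ and $\phi_e$ is defined on all of $X_v$.

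Only tests of live edges can be passed. For a live edge, passing requires that $f$ have no zero on the nonempty set $\Sigma_w$. The number of zeros has mean $|\Sigma_w|/2$ and variance $|\Sigma_w|/4$. By Chebyshev's inequality, $X$ passes at most a $1/|\Sigma_w|$ fraction of the tests of this edge.

Now label each $v$ by a fixed element of $X_v$ and each $w$ by a uniformly random element of $\Sigma_w$, using arbitrary labels where these sets are empty. A live edge is satisfied with probability $1/|\Sigma_w|$. The fraction of tests passed by $X$ is therefore at most the value of the game.

Finally, suppose that the degrees and the alphabet size are at most $R$. Each test then involves at most $R^2$ items, and each item is involved in at least one and at most $4R^3$ tests. For fixed $L$, use result 1 with $\delta=L^{-2}$, so that $4R^3\le4L^{6\kappa}\le2^L$ when $L$ is large. For growing $L$, use result 2 with $\kappa=3$ and $L=\lceil\log_2(4n_0^3)\rceil$. Then $K\le4n_0^2\le2^L$, and the value in the No case is at most $L^{-2}$ for large $n_0$. $\square$
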